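# A sample size barrier for the mirror model in weakly nonlinear independent component analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples are needed to recover the source waveforms from a convolutive mixing of post nonlinear (PNL) mixtures when the signal amplitude $\varepsilon$ is small. The sources are i.i.d. with smooth compactly supported densities, the mixing matrix has no zero entry, and the FIR channel is invertible. The sensor nonlinearities are smooth, with second derivatives at the origin not all zero. Errors are minimax over a small fixed neighbourhood of such a system.

For two sources the error stays of order $\varepsilon$, the order reached by a linear demixer, for every record length $M$ between $\varepsilon^{-2}$ and $\varepsilon^{-4}$. From there up to $M=\varepsilon^{-6}$ it has order $1/(\varepsilon\sqrt M)$. If the channel is known, as in the plain PNL model, the error on the first range has order $M^{-1/2}$. For any number of sources, the plateau occurs exactly when the entrywise reciprocal of the mixing matrix, bordered by the vector of second derivatives, has rank two. The lower bounds hold for all algorithms, and a mirror network with cubic nonlinearities attains them on these ranges.

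*Keywords:* Blind source separation; Nonlinear ICA; Post nonlinear mixtures; Mirror model; Minimax lower bounds; Cauchy matrices

## 1. Introduction

Independent component analysis (ICA) owes much of its success to a good statistical theory. Linear mixtures of non-Gaussian sources are identifiable [1]. Under regularity conditions they can be inverted from $M$ samples with error of order $M^{-1/2}$ [2], and equivariant algorithms make this error independent of the mixing matrix [3].

General nonlinear mixtures are not identifiable [4], so attention has turned to structured models, above all the post nonlinear (PNL) model [5,6]. Vigliano, Parisi and Uncini [7] appended a convolutive channel to the PNL block and inverted the cascade with a mirror network. Their Proposition 1 states that, for bounded white sources, independent outputs equal the sources up to permutation, scale and delay. In particular, no nonlinear distortion of a source should survive. All their experiments have two sources, and they close by observing that equivariance is not assured for the whole cascade.

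Later work includes new identifiability theorems [8] and finite sample analyses for PNL subspace identification [9] and for nonlinear ICA with auxiliary variables [10]. Buchholz and Schölkopf [11] showed that linear ICA approximately recovers the sources from a weakly perturbed linear mixture. To my knowledge, no finite sample bound is available for the model of [7].

This paper shows how far the distortion-free recovery of [7] can be made quantitative for small signals and smooth source densities. With two sources, a quadratic distortion of the sources can be traded, to first order, against a change of the mixing system. The number of samples needed to benefit from compensating a quadratic sensor nonlinearity is thereby squared. For more sources, the same happens exactly for Cauchy mixing matrices with matching sensor curvatures. The proofs do not use Proposition 1 of [7].

Slow rates caused by a first order cancellation are familiar from finite mixtures and other singular models [12,13]. The lower bounds use Le Cam's two-point method [14]. The identity behind the cancellation is a form of the construction of compatible associative products from a pencil of polynomials, see [15]. Simultaneous diagonalization of Jacobians is a standard tool in polynomial decoupling [16]. What is new here is the effect of this structure on separation, the criterion for when it occurs, and the second order obstruction that fixes the rate.

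## 2. Weakly nonlinear convolutive mixing model

Throughout, the product $\circ$ and powers of vectors are componentwise.

A simple example shows the mechanism. Let both sensors respond as $r+\varepsilon r^2$, and take

$$
\mathbf A=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
\mathbf A'=\begin{bmatrix}1&2\\1&-1/2\end{bmatrix},
$$

followed by the static channels $\mathbf A^{-1}$ and $\mathbf A'^{-1}$ respectively. The two observations are

$$
\mathbf x=\mathbf s+\varepsilon\begin{bmatrix}s_1^2+s_2^2\\2s_1s_2\end{bmatrix},\qquad
\mathbf x'=\mathbf s'+\varepsilon\begin{bmatrix}s_1'^2+s_2'^2\\2s_1's_2'+\tfrac32s_2'^2\end{bmatrix}.
$$

Put $s_1'=s_1$ and $s_2'=s_2-\frac32\varepsilon s_2^2$. Both source pairs are independent, and they differ by a distortion of order $\varepsilon$. Yet $\mathbf x'-\mathbf x=O(\varepsilon^2)$.

### 2.1. Model description

Feeding the model of [7] with $\varepsilon\mathbf s[n]$ and dividing its output by $\varepsilon$ gives

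$$
\mathbf x[n]=\sum_{k=0}^{L-1}\mathbf Z[k]\,\mathbf F_\varepsilon(\mathbf A\mathbf s[n-k]),\qquad
\mathbf F_\varepsilon(\mathbf r)=\varepsilon^{-1}\big(f_l(\varepsilon r_l)\big)_{l=1}^N. \tag{1}
$$

A reference system with $N\ge2$ is fixed, satisfying:

- (a) $\mathbf A$ is invertible and none of its entries is zero;
- (b) $\det\sum_k\mathbf Z[k]z^{-k}\neq0$ on the unit circle;
- (c) each $f_l$ is $C^\infty$ and strictly increasing, with $f_l(0)=0$ and $f_l'(0)=1$, and the vector $\mathbf c=(f_l''(0)/2)_l$ is nonzero;
- (d) the vectors $\mathbf s[n]$ are i.i.d., and their components are independent with compactly supported densities $p_i\in C^\infty(\mathbb R)$.

Nonzero sensor gains can be absorbed in $\mathbf Z$, so the value $f_l'(0)=1$ is a normalization.

In the space of $L$-tap FIR matrices, fix a complement $\mathcal K$ of the subspace $\{\mathbf Z\mathbf H:\mathbf H\text{ constant}\}$. For $\eta>0$, let $\mathcal N$ consist of the systems satisfying (a)–(d) whose sources can be coupled to the reference sources with $|\mathbf s'-\mathbf s|\le\eta$, and for which

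$$
|\mathbf A'-\mathbf A|\le\eta,\qquad \max_l\|\tilde f_l-f_l\|_{C^4[-1,1]}\le\eta,\qquad \mathbf Z'=(\mathbf Z+\zeta)\mathbf H .
$$

Here $\tilde f_l$ are the nonlinearities of the system, $\zeta\in\mathcal K$, $|\zeta|\le\eta$ and $|\mathbf H-\mathbf I|\le\eta$. These channels fill a neighbourhood of $\mathbf Z$. The subclass with known channel, $\mathbf Z'=\mathbf Z$, is denoted by $\mathcal N^0$. The radius $\eta$ does not depend on $\varepsilon$ or $M$.

An algorithm is any rule that maps $\mathbf x[1],\dots,\mathbf x[M]$ to outputs $\mathbf y[1],\dots,\mathbf y[M]$. It may know $\varepsilon$ and the reference system. Its error is

$$
\mathrm{err}=\min\Big[\frac1M\sum_{n=1}^M\sum_{j=1}^N\big(s_{\sigma(j)}[n-k_j]-\lambda_jy_j[n]-o_j\big)^2\Big]^{1/2}, \tag{2}
$$

where $\mathbf s$ denotes the actual sources. The minimum is over permutations $\sigma$, gains $\lambda_j$, offsets $o_j$ and delays $|k_j|\le D$, with $D$ fixed.

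The minimax error $\mathcal R(\varepsilon,M)$ is the infimum of those $\rho$ for which some algorithm has $P(\mathrm{err}>\rho)\le1/4$ throughout $\mathcal N$. The quantity $\mathcal R^0$ is defined in the same way for $\mathcal N^0$.

### 2.2. Limits on source recovery

The reference system is called *resonant* if

$$
\operatorname{rank}\begin{bmatrix}1/a_{11}&\cdots&1/a_{1N}&c_1\\ \vdots&&\vdots&\vdots\\ 1/a_{N1}&\cdots&1/a_{NN}&c_N\end{bmatrix}=2. \tag{3}
$$

This rank is never one, since $\mathbf A$ would then have rank one. Hence every system with two sources is resonant.

**Proposition 1.** *Assume (a)–(d) and let $\eta>0$. There are $\kappa,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $M\ge\varepsilon^{-2}$,*

$$
\mathcal R(\varepsilon,M)\ge\mathcal R^0(\varepsilon,M)\ge\kappa M^{-1/2}. \tag{4}
$$

*If the system is resonant, in particular if $N=2$, then*

$$
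\mathcal R(\varepsilon,M)\ge\kappa\min\Big\{\varepsilon,\frac1{\varepsilon\sqrt M}\Big\}. \tag{5}
$$

**Proof.** See Appendix A.

## 3. Demixing algorithm and architecture

The upper bounds use the mirror architecture of [7], trained in two stages with moment criteria. The algorithm has two constants, an integer $m$ and a bound $K$.

### 3.1. Channel equalization

Let $\mathbf u_0=\mathbf A\mathbf s$ for the reference system. Fix a polynomial map $\mathbf h$ with Jacobian $\nabla\mathbf h$ such that

$$
E\{\nabla\mathbf h(\mathbf u_0)\}=\mathbf I,\qquad \operatorname{Cov}(\mathbf h(\mathbf u_0),\mathbf u_0)=0. \tag{6}
$$

Its existence is shown in Appendix B. For $\hat\zeta\in\mathcal K$ with $|\hat\zeta|\le\eta$, form $\hat{\mathbf u}=(\mathbf Z+\hat\zeta)^{-1}*\mathbf x$, using the stable two-sided inverse and replacing unobserved samples by zero. Choose $\hat\zeta$ to minimize the sample version of

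$$
\max_{0<|k|\le m}\big|\operatorname{Cov}(\mathbf h(\hat{\mathbf u}[n]),\hat{\mathbf u}[n-k])\big|. \tag{7}
$$

### 3.2. Nonlinear compensation and static demixing

The outputs are

$$
\mathbf y[n]=\mathbf B\,\mathbf G(\mathbf W\hat{\mathbf u}[n]),\qquad g_l(q)=q+\varepsilon\gamma_lq^2+\varepsilon^2\gamma_l'q^3, \tag{8}
$$

with $|\mathbf B^{-1}-\mathbf A|\le\eta$, $|\mathbf W^{-1}-\mathbf I|\le\eta$ and $|\gamma_l|,|\gamma_l'|\le K$. The parameters minimize the sample version of

$$
J_m(\mathbf y)=\max_{\nu_1+\dots+\nu_N\le m}\Big|E\prod_iy_i^{\nu_i}-\prod_iE\,y_i^{\nu_i}\Big|. \tag{9}
$$

When the channel is known, set $\hat\zeta=0$ and $\mathbf W=\mathbf I$.

**Proposition 2.** *Assume (a)–(d) and let $\eta$ be sufficiently small. There are $m,K,C,\varepsilon_0$ such that, for $0<\varepsilon\le\varepsilon_0$, $M\ge\varepsilon^{-2}$ and every system in $\mathcal N$, with probability at least $3/4$,*

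$$
\mathrm{err}\le C\min\Big\{\varepsilon,\frac1{\varepsilon\sqrt M}+\varepsilon^2\Big\}. \tag{10}
$$

*If the reference system is not resonant, or if the known-channel version is applied to a system in $\mathcal N^0$, then with the same probability*

$$
\mathrm{err}\le C(M^{-1/2}+\varepsilon^2). \tag{11}
$$

**Proof.** See Appendix B.

## 4. Consequences and examples

Table 1 lists ranges on which Propositions 1 and 2 match up to constants.

Table 1. Order of the local minimax error under (a)–(d)

| Mixing environment | Record length | Error |
|---|---|---|
| Known channel | $\varepsilon^{-2}\le M\le\varepsilon^{-4}$ | $M^{-1/2}$ |
| Unknown channel, not resonant | $\varepsilon^{-2}\le M\le\varepsilon^{-4}$ | $M^{-1/2}$ |
| Unknown channel, resonant | $\varepsilon^{-2}\le M\le\varepsilon^{-4}$ | $\varepsilon$ |
| Unknown channel, resonant | $\varepsilon^{-4}\le M\le\varepsilon^{-6}$ | $1/(\varepsilon\sqrt M)$ |

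**Example 1.** For $N=2$ and $\varepsilon=M^{-1/4}$, the minimax error has order $M^{-1/4}$. It has order $M^{-1/2}$ if the channel is known.

**Example 2.** For every $N$, identical sensors and gains $a_{li}=1/(\alpha_l-\beta_i)$ satisfy (3). These are the gains of inverse-distance attenuation when sources and sensors lie on a line, with all sources on one side of the array.

**Example 3.** The $3\times3$ matrix with diagonal entries $2$ and other entries $1$ has an invertible entrywise reciprocal. It is not resonant for any sensors.

**Remarks.** With $\mathbf G$ fixed to the identity, the algorithm reaches $J_m=O(\varepsilon)$, and Proposition D below gives error $O(\varepsilon)$. A linear demixer therefore has the optimal order along the whole plateau.

The plateau concerns the shape of the waveforms. Even in the resonant case, the proof of Proposition 2 puts each output within $O(M^{-1/2}+\varepsilon^3)$ of a polynomial in its own source. The expensive step is to make that polynomial linear.

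Bound (5) also holds when $\varepsilon$ is fixed and $M\to\infty$. Thus, for two sources, no algorithm has error $O(M^{-1/2})$ with a constant independent of the strength of the nonlinearity. The uniform performance provided by equivariance in linear ICA is unavailable for this cascade, whatever the learning rule.

## 5. Conclusion

Under (a)–(d), appending an unknown channel to a two-source PNL mixture raises the number of samples needed for an error $o(\varepsilon)$ from $M\gg\varepsilon^{-2}$ to $M\gg\varepsilon^{-4}$. For $N$ sources this happens exactly under condition (3).

The upper bounds are local, and no claim is made about the cost of the minimizations. The case $\mathbf c=0$ is not covered. For odd nonlinearities, such as those in the experiments of [7], the results therefore apply at operating points with nonzero curvature, but not at the origin.

## Appendix A. Proof of Proposition 1

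Write

$$
\Phi(\mathbf s)=\mathbf A^{-1}\mathbf F_\varepsilon(\mathbf A\mathbf s)=\mathbf s+\varepsilon Q(\mathbf s)+O(\varepsilon^2),\qquad
Q(\mathbf s)=\mathbf A^{-1}[\mathbf c\circ(\mathbf A\mathbf s)^2]. \tag{12}
$$

Two auxiliary propositions are needed.

**Proposition A.** *For a resonant system there are a vector $\mathbf d$ with at most one zero entry, and a smooth curve $(\mathbf A_\tau,\mathbf c_\tau)$ equal to $(\mathbf A,\mathbf c)$ at $\tau=0$, such that for small $\tau$*

$$
\mathbf A_\tau^{-1}[\mathbf c_\tau\circ(\mathbf A_\tau\mathbf s)^2]=Q(\mathbf s)+\tau\,\mathbf d\circ\mathbf s^2. \tag{13}
$$

*Moreover, for $k\ne j$,*

$$
\partial_jQ_k(\mathbf s)=\omega_{kj}(d_ks_k-d_js_j),\qquad\omega_{kj}\ne0. \tag{14}
$$

**Proof.** By (3), $1/a_{li}=\xi_l\cdot\theta_i$ and $c_l=\xi_l\cdot\theta_0$ for nonzero vectors in $\mathbb R^2$. After a generic rotation, $\xi_l=(\alpha_l,1)/u_l$, and $\theta_i=(1,-\beta_i)/w_i$ for $i\ge1$. Hence

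$$
a_{li}=\frac{u_lw_i}{\alpha_l-\beta_i},\qquad c_l=\frac{\ell(\alpha_l)}{u_l},
$$

where $\ell$ is a nonzero affine function. By (a), the $2N$ numbers $\alpha_l,\beta_i$ are distinct. The factors $u_l$ cancel in $Q$. The factors $w_i$ only rescale the sources, which preserves the form of (13) and (14). We may thus take $u_l=w_i=1$.

Let $R(z)=\prod_l(z-\alpha_l)/\prod_i(z-\beta_i)$. Its residue $\rho_i$ at $\beta_i$ is nonzero. Put $d_i=\ell(\beta_i)/\rho_i$, so that at most one $d_i$ vanishes. Then

$$
\ell(z)\Big(\sum_i\frac{s_i}{z-\beta_i}\Big)^2-R(z)\sum_i\frac{d_is_i^2}{z-\beta_i}=\sum_i\frac{q_i(\mathbf s)}{z-\beta_i} \tag{15}
$$

for some quadratic forms $q_i$. Indeed, the double poles on the left cancel and the left side vanishes at infinity. Evaluation at the zeros $\alpha_l$ of $R$ shows that $q_i=Q_i$.

These zeros are simple, so $R(z)=\tau$ has smooth real solutions $\alpha_l(\tau)$ near them. Define

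$$
(\mathbf A_\tau)_{li}=\frac1{\alpha_l(\tau)-\beta_i},\qquad(\mathbf c_\tau)_l=\ell(\alpha_l(\tau)).
$$

Evaluation of (15) at $\alpha_l(\tau)$ gives (13). Finally, the residue of (15) at $\beta_k$ is

$$
Q_k=\mathrm{const}\cdot s_k^2+\rho_k\sum_{j\ne k}\frac{2d_ks_ks_j-d_js_j^2}{\beta_k-\beta_j}.
$$

This gives (14) with $\omega_{kj}=2\rho_k/(\beta_k-\beta_j)$. □

**Proposition B.** *Let $S$ be within $t$ of the identity in $C^1$, on a fixed ball containing the source support in its interior. For small $t$, the total variation distance between the laws of $M'$ independent copies of $\mathbf s$ and of $S(\mathbf s)$ is at most $Ct\sqrt{M'}$.*

**Proof.** Let $p=\prod p_i$, and let $C_0$ bound its Hessian. Taylor's formula and $p(\mathbf s-\nabla p/C_0)\ge0$ give $|\nabla p|^2\le2C_0p$. Thus $\sqrt p$ is Lipschitz.

After multiplying $S-\mathrm{id}$ by a cutoff equal to one on the support, $S$ is a diffeomorphism of $\mathbb R^N$ equal to the identity outside the ball. By change of variables, the squared Hellinger distance between $\mathbf s$ and $S(\mathbf s)$ is

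$$
\int\Big(\sqrt{p(S(\mathbf s))\det\nabla S(\mathbf s)}-\sqrt{p(\mathbf s)}\Big)^2d\mathbf s\le Ct^2.
$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation [14]. □

*The competing systems.* Fix a smooth function $\chi$ equal to $r^2$ near zero and compactly supported where all $f_l'$ are positive. The competitor has mixing matrix $\mathbf A_\tau$, channel $\mathbf Z\mathbf A\mathbf A_\tau^{-1}$, nonlinearities $f_l+(\mathbf c_\tau-\mathbf c)_l\chi$, and sources $U(\mathbf s)$. Let $\tau_0>0$ be a small constant.

For (5), take $\mathbf A_\tau,\mathbf c_\tau$ from Proposition A, and

$$
U(\mathbf s)=\mathbf s-\varepsilon\tau\,\mathbf d\circ\mathbf s^2,\qquad\tau=\tau_0\min\{1,\varepsilon^{-2}M^{-1/2}\}.
$$

For (4), take

$$
\mathbf A_\tau=\mathbf A,\quad\mathbf c_\tau=\mathbf c+\tau(1,\dots,1)^T,\quad U=\mathrm{id},\quad\tau=\tau_0\varepsilon^{-1}M^{-1/2}.
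$$

In both cases $\tau\le\tau_0$. For small $\tau_0$, the competitor lies in $\mathcal N$ in the first case and in $\mathcal N^0$ in the second.

Let $\Phi_\tau$ be the map (12) of the competitor, and put $S(\mathbf s)=\Phi^{-1}(\Phi_\tau(U(\mathbf s)))$. The competitor produces the same observations as the reference system driven by $S(\mathbf s[n])$. The map $S$ is jointly smooth in $(\varepsilon,\tau,\mathbf s)$ near $\varepsilon=\tau=0$, and is the identity when $\varepsilon=0$ or $\tau=0$.

In the first case, (13) also gives $\partial_\varepsilon S=0$ at $\varepsilon=0$. Taylor's formula therefore yields, in $C^1$ and in the two cases respectively,

$$
S=\mathrm{id}+O(\tau\varepsilon^2),\qquad
S(\mathbf s)=\mathbf s+\varepsilon\tau\mathbf A^{-1}(\mathbf A\mathbf s)^2+O(\tau\varepsilon^2). \tag{16}
$$

In both cases $\|S-\mathrm{id}\|_{C^1}\le C\tau_0M^{-1/2}$.

*Indistinguishability.* Apply Proposition B to the times $1-L-D\le n\le M+D$. For small $\tau_0$, the two experiments can be coupled so that, with probability at least $0.9$, the reference sources equal $S(\mathbf s[n])$ at all these times. On this event the algorithm receives the same data and returns the same outputs in both experiments.

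By (16), one of the two actual source sequences then has the form $\mathbf s+O(\tau\varepsilon^2)$. The other has the form $\mathbf s+\varepsilon\tau q(\mathbf s)+O(\tau\varepsilon^2)$, where $q$ is a fixed nonzero homogeneous quadratic map.

*Distance between the sources.* Consider the variables $1$, $s_k[n-a]$ and $s_k[n-a]s_l[n-a]$, with $k\le l$ and $|a|\le D$. They are linearly independent because the sources have a joint density. Since $M\ge\varepsilon_0^{-2}$, the law of large numbers shows, for small $\varepsilon_0$, that their sample Gram matrix is bounded below by a fixed positive constant with probability at least $0.9$.

Suppose both events occur and both errors are at most $\rho$. Choose $i$ with $q_i\ne0$. The output matched to source $i$ of the second sequence is matched to some source $k$ of the first. Eliminating this output gives delays $a,a'$ and numbers $\lambda,\lambda'$ with $\max(|\lambda|,|\lambda'|)=1$ such that

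$$
\lambda s_i[n-a]+\lambda\varepsilon\tau q_i(\mathbf s[n-a])-\lambda's_k[n-a']-\mathrm{const}
$$

has sample root mean square at most $2\rho+C\tau\varepsilon^2$.

If $|\lambda|\ge1/2$, some quadratic coefficient has modulus at least a constant times $\varepsilon\tau$. Otherwise, the coefficient of $s_k[n-a']$ has modulus at least $1/2$. In either case the Gram bound gives $\rho\ge\kappa'\varepsilon\tau$ for small $\varepsilon$, with $\kappa'>0$ fixed.

For $\rho<\kappa'\varepsilon\tau$, the two failure probabilities therefore sum to at least $0.8$, and one exceeds $1/4$. Substituting the two values of $\tau$ proves (4) and (5). □

## Appendix B. Proof of Proposition 2

Constants are uniform over $\mathcal N$. For the actual system, put $\mathbf u=(\mathbf Z+\zeta)^{-1}*\mathbf x$. This sequence is bounded and i.i.d., and $\mathbf u[n]$ can be coupled with $\mathbf u_0$ to within $O(\eta+\varepsilon)$.

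**Proposition C.** *A polynomial $\mathbf h$ satisfying (6) exists. For large $m$ and small $\eta,\varepsilon$, the first stage gives bounded outputs with $M^{-1}\sum_n|\hat{\mathbf u}[n]-\mathbf u[n]|^2\le C/M$, with probability at least $0.9$.*

**Proof.** For each $i$ there is a polynomial $h_i$ with $Eh_i'(s_i)=1$ and $\operatorname{Cov}(h_i(s_i),s_i)=0$. Otherwise $\operatorname{Cov}(h(s_i),s_i)=\operatorname{Var}(s_i)Eh'(s_i)$ for every polynomial $h$. That identity forces Gaussian moments, which is impossible for a bounded source. Take $\mathbf h(\mathbf A\mathbf s)=\mathbf A(h_i(s_i))_i$.

Without truncation, the equalizer output is

$$
\mathbf v=\mathbf u+\Xi*\mathbf u,\qquad\Xi=(\mathbf Z+\hat\zeta)^{-1}*(\zeta-\hat\zeta).
$$

The covariances in (7) vanish at $\hat\zeta=\zeta$. To first order in $\Xi$, the covariance at lag $k\ne0$ is

$$
E\{\nabla\mathbf h(\mathbf u)\}\,\Xi[k]\operatorname{Cov}(\mathbf u)+\operatorname{Cov}(\mathbf h(\mathbf u),\mathbf u)\,\Xi[-k]^T.
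$$

At the reference system with $\varepsilon=0$, this equals $\Xi[k]\operatorname{Cov}(\mathbf u_0)$. It vanishes for all $k\neq0$ only if $\Xi$ is a constant matrix, which by the choice of $\mathcal K$ forces the variation of $\hat\zeta$ to be zero.

As $\mathcal K$ is finite dimensional, finitely many lags make the derivative injective. The derivative is continuous in $\zeta$, $\hat\zeta$ and the moments of $\mathbf u$. Hence, for small $\eta,\varepsilon$, the population criterion is at least a positive constant times $|\hat\zeta-\zeta|$.

By (b), all impulse responses involved are bounded by $C\vartheta^{|k|}$ with a common $\vartheta<1$. Each sample moment of $\mathbf v$ is therefore a combination of time averages of lagged monomials in $\mathbf u$, with coefficients dominated by a fixed summable family. The monomials have bounded degree, so each is independent of all but a bounded number of its time shifts. Each average thus has variance $O(1/M)$.

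It follows that the supremum over $\hat\zeta$ of the sampling error has expectation $O(M^{-1/2})$. Truncation changes $\mathbf v$ by a sequence with absolute sum $O(1)$ over the record. Markov's inequality now gives $|\hat\zeta-\zeta|\le CM^{-1/2}$ with probability at least $0.9$, and the claim follows. □

Let $\mathcal U$ be the space of maps whose $i$th component is a polynomial of degree at most three in $s_i$ alone. Polynomials are measured by a norm on their coefficients.

**Proposition D.** *For large $m$ and small $\eta$, every polynomial map $P$ of degree at most three sufficiently close to the identity satisfies*

$$
\operatorname{dist}(P,\mathcal U)\le C\,J_m(P(\mathbf s))
$$

*for every source law in $\mathcal N$.*

**Proof.** The moment differences in (9) vanish on $\mathcal U$ for every product law. They are polynomials in the coefficients of $P$ and the source moments. By continuity and Taylor's formula transverse to $\mathcal U$, it suffices to show that their derivative at the identity, for the reference law, has kernel $\mathcal U$. By finite dimensionality, all orders may be used in checking this.

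Let $V$ be in the kernel. The first variations of the joint density and of the product of its marginals have the same moments and compact support, so they coincide. Dividing by $p$ gives, on $\{p>0\}$,

$$
\sum_i\big(\partial_iV_i+V_i\,\psi_i(s_i)\big)=\sum_iw_i(s_i),\qquad\psi_i=p_i'/p_i, \tag{17}
$$

for some functions $w_i$.

Suppose $V_i$ depends on a variable other than $s_i$. Choose two values of the other variables, with positive density, for which the difference of $V_i$ is a nonzero polynomial $\pi(s_i)$. Its degree is at most two. Subtracting the two instances of (17) shows that $\pi\psi_i$ equals a polynomial on $\{p_i>0\}$.

At each endpoint of a component of $\{p_i>0\}$, $\log p_i$ tends to $-\infty$, so the endpoint is a root of $\pi$. Hence there is only one component $(a,b)$, and both roots are simple. Then $\psi_i=O((s_i-a)^{-1})$ near $a$, and $p_i$ is bounded below there by a power of $s_i-a$. This is impossible, because $p_i$ is $C^\infty$ and vanishes to the left of $a$. Thus $V\in\mathcal U$. □

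Put $\mathbf Y(\mathbf s)=\nabla Q(\mathbf s)$ and, for $\mathbf b\in\mathbb R^N$, $\mathbf D_{\mathbf b}(\mathbf s)=\operatorname{diag}(b_is_i)$. With $[\cdot,\cdot]$ the matrix commutator, define the polynomials

$$
\mathcal L(\mathbf b)=[\mathbf D_{\mathbf b}(\mathbf s),\mathbf Y(\mathbf s')]-[\mathbf D_{\mathbf b}(\mathbf s'),\mathbf Y(\mathbf s)],\qquad
\mathcal Q(\mathbf b)=\operatorname{tr}\big([\mathbf D_{\mathbf b}(\mathbf s),\mathbf Y(\mathbf s)]^2\big).
$$

**Proposition E.** *For $(\mathbf A,\mathbf c)$ near the reference values,*

$$
|\mathbf b|^2\le C\big(|\mathbf b|\,|\mathcal L(\mathbf b)|+|\mathcal Q(\mathbf b)|\big). \tag{18}
$$

*If the reference system is not resonant, then also $|\mathbf b|\le C|\mathcal L(\mathbf b)|$.*

**Proof.** By homogeneity and compactness of the unit sphere, it is enough to exclude nonzero solutions of the corresponding equations at the reference values.

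The $(k,j)$ entry of $\mathcal L(\mathbf b)=0$ says that the linear forms $b_ks_k-b_js_j$ and $\partial_jQ_k$ are linearly dependent. Suppose $\mathcal L(\mathbf b)=0$ and $b_i\ne0$. For $k\ne i$, the form $\partial_iQ_k$ is then a multiple of $b_ks_k-b_is_i$. So, for $j\ne i$, the vector

$$
\partial_i\partial_jQ=2\mathbf A^{-1}(c_la_{li}a_{lj})_l
$$

vanishes outside positions $i$ and $j$. Multiply by $\mathbf A$ and divide entry $l$ by $a_{li}a_{lj}$. With $\mathbf v_j=(1/a_{lj})_l$, this gives

$$
\mathbf c=\lambda_j\mathbf v_j+\lambda_j'\mathbf v_i .
$$

If $\lambda_j=0$, then $\lambda_j'\ne0$ and $\partial_iQ=2\lambda_j'\mathbf s$. In that case $\partial_iQ_j=2\lambda_j's_j$ is not a multiple of $b_js_j-b_is_i$, a contradiction. Hence every $\mathbf v_j$ lies in the span of $\mathbf c$ and $\mathbf v_i$, and the system is resonant. This proves the second assertion, and also (18) in the nonresonant case.

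In the resonant case, (14) and $\mathcal L(\mathbf b)=0$ give $b_ks_k-b_js_j=\lambda_{kj}(d_ks_k-d_js_j)$ for some numbers $\lambda_{kj}$. Therefore

$$
\mathcal Q(\mathbf b)=2\sum_{k<j}\lambda_{kj}^2\,\omega_{kj}\omega_{jk}\,(d_ks_k-d_js_j)^4.
$$

These fourth powers are linearly independent. Indeed, a pair with $d_kd_j\ne0$ is the only one to contribute $s_k^3s_j$, and the remaining pairs give distinct pure fourth powers, since at most one entry of $\mathbf d$ vanishes. Thus $\mathcal Q(\mathbf b)=0$ forces all $\lambda_{kj}=0$, and so $\mathbf b=0$. □

*Expansion of the trained network.* From now on $\mathbf A,\mathbf F,\mathbf s,\Phi,Q$ refer to the actual system. Put $\delta=M^{-1/2}+\varepsilon^3$, so that $\varepsilon^3\le\delta\le2\varepsilon$.

By Proposition C and Chebyshev's inequality, with probability at least $3/4$ the conclusion of Proposition C holds and the sample moments of $\hat{\mathbf u}$ up to order $3m$ are within $CM^{-1/2}$ of the moments of $\mathbf u$. We work on this event. Replacing $\hat{\mathbf u}$ by $\mathbf u$ in (8) changes the outputs by $O(M^{-1/2})$ in root mean square, so it suffices to study the network applied to $\mathbf u$.

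For large $K$, one admissible choice is $\mathbf B=\mathbf A^{-1}$, $\mathbf W=\mathbf H^{-1}$, and $\mathbf G$ the cubic Taylor polynomial of $\mathbf F_\varepsilon^{-1}$. It gives $\mathbf y=\mathbf s+O(\varepsilon^3)$. The trained network consequently has population criterion $J_m(\mathbf y)=O(\delta)$.

For the trained parameters, put $\tilde{\mathbf A}=\mathbf W\mathbf H\mathbf A$ and write

$$
\Phi=\mathrm{id}+\varepsilon Q+\varepsilon^2Q^{(3)}+O(\varepsilon^3),\qquad
\tilde{\mathbf A}^{-1}\mathbf G(\tilde{\mathbf A}\,\cdot)=\mathrm{id}+\varepsilon\tilde Q+\varepsilon^2\tilde Q^{(3)}.
$$

The Jacobians of $Q$ and $Q^{(3)}$ are diagonalized by $\mathbf A$ at every point. Those of $\tilde Q$ and $\tilde Q^{(3)}$ are diagonalized by $\tilde{\mathbf A}$. With $\mathbf X=\nabla\tilde Q$, composition gives

$$
\mathbf y=\mathbf B\tilde{\mathbf A}\,\big(\mathbf s+\varepsilon T_2(\mathbf s)+\varepsilon^2T_3(\mathbf s)\big)+O(\varepsilon^3),
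$$

$$
T_2=Q+\tilde Q,\qquad T_3=Q^{(3)}+\tilde Q^{(3)}+\mathbf XQ .
$$

Each $T_k$ is homogeneous of degree $k$ with bounded coefficients, and $\mathbf B\tilde{\mathbf A}=\mathbf I+O(\eta)$.

Apply Proposition D and compare degrees. The matrix $\mathbf B\tilde{\mathbf A}$ is within $O(\delta)$ of a diagonal matrix $\Lambda$ close to $\mathbf I$. Moreover, for a bounded vector $\mathbf b$ and $|\mathbf s|\le1$,

$$
\mathbf X+\mathbf Y=\mathbf D_{\mathbf b}+O(\delta/\varepsilon),\qquad
\nabla T_3=\text{a bounded diagonal matrix}+O(\delta/\varepsilon^2). \tag{19}
$$

Hence $\mathbf y=\Lambda\mathbf s+O(\varepsilon|\mathbf b|+\delta+\varepsilon^2)$, and

$$
\mathrm{err}\le C(\varepsilon|\mathbf b|+\delta+\varepsilon^2). \tag{20}
$$

In particular $\mathrm{err}\le C\varepsilon$. It remains to bound $\mathbf b$.

*First order.* The matrices $\mathbf X(\mathbf s)$ commute with one another, and the same is true of $\mathbf Y(\mathbf s)$ and of $\mathbf D_{\mathbf b}(\mathbf s)$. Substituting (19) into $[\mathbf X(\mathbf s),\mathbf X(\mathbf s')]=0$ gives

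$$
\mathcal L(\mathbf b)=O(\delta/\varepsilon). \tag{21}
$$

In the nonresonant case, Proposition E gives $|\mathbf b|=O(\delta/\varepsilon)$.

If the channel is known, then $\tilde{\mathbf A}=\mathbf A$. By (19), $\mathbf A\mathbf D_{\mathbf b}(\mathbf s)=\Gamma(\mathbf s)\mathbf A+O(\delta/\varepsilon)$ with $\Gamma$ diagonal. Since the entries of $\mathbf A$ are bounded away from zero, comparison within one row gives $b_is_i-b_js_j=O(\delta/\varepsilon)$. Again $|\mathbf b|=O(\delta/\varepsilon)$. In both cases (20) proves (11).

*Second order.* Differentiation of $T_3$ gives

$$
\nabla T_3=\nabla Q^{(3)}+\nabla\tilde Q^{(3)}+\mathbf X(Q(\mathbf s))+\mathbf X(\mathbf s)\mathbf Y(\mathbf s).
$$

Let $\Omega=[\mathbf X(\mathbf s),\mathbf Y(\mathbf s)]$. If a matrix $\mathbf V$ commutes with $\mathbf X(\mathbf s)$ or with $\mathbf Y(\mathbf s)$, then $\operatorname{tr}(\Omega\mathbf V)=0$. This applies to the first three terms above. Cyclicity of the trace also gives $\operatorname{tr}(\Omega(\mathbf{XY}+\mathbf{YX}))=0$. Therefore

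$$
\operatorname{tr}(\Omega\,\nabla T_3)=\operatorname{tr}(\Omega\,\mathbf{XY})=\tfrac12\operatorname{tr}(\Omega^2). \tag{22}
$$

By (19), $\Omega=[\mathbf D_{\mathbf b},\mathbf Y]+O(\delta/\varepsilon)$, and $[\mathbf D_{\mathbf b},\mathbf Y]$ has zero diagonal. Inserting this and the second part of (19) into (22) yields

$$
|\mathcal Q(\mathbf b)|\le C\Big(\frac\delta\varepsilon+\Big(|\mathbf b|+\frac\delta\varepsilon\Big)\frac\delta{\varepsilon^2}\Big). \tag{23}
$$

Put $\Delta=\delta/\varepsilon^2$. Then $\delta/\varepsilon\le\Delta$, and also $\delta/\varepsilon\le\Delta^2$ because $\delta\ge\varepsilon^3$. Inequalities (18), (21) and (23) give

$$
|\mathbf b|^2\le C(|\mathbf b|\Delta+\Delta^2),
$$

so $|\mathbf b|=O(\Delta)$. By (20),

$$
\mathrm{err}=O(\delta/\varepsilon)=O\Big(\frac1{\varepsilon\sqrt M}+\varepsilon^2\Big).
$$

Together with $\mathrm{err}\le C\varepsilon$, this proves (10). □

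## References

[1] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (1994) 287–314.

[2] A. Chen, P.J. Bickel, Efficient independent component analysis, Ann. Statist. 34 (2006) 2825–2855.

[3] J.-F. Cardoso, B.H. Laheld, Equivariant adaptive source separation, IEEE Trans. Signal Process. 44 (1996) 3017–3030.

[4] A. Hyvärinen, P. Pajunen, Nonlinear independent component analysis: existence and uniqueness results, Neural Networks 12 (1999) 429–439.

[5] A. Taleb, C. Jutten, Source separation in post-nonlinear mixtures, IEEE Trans. Signal Process. 47 (1999) 2807–2820.

[6] S. Achard, C. Jutten, Identifiability of post-nonlinear mixtures, IEEE Signal Process. Lett. 12 (2005) 423–426.

[7] D. Vigliano, R. Parisi, A. Uncini, An information theoretic approach to a novel nonlinear independent component analysis paradigm, Signal Processing 85 (2005).

[8] I. Manring, K. Huang, Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources, arXiv:2609.21926, 2026.

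[9] Q. Lyu, X. Fu, Provable subspace identification under post-nonlinear mixtures, in: NeurIPS 2022, arXiv:2210.07532.

[10] Y. Jiang, Finite-sample analysis of nonlinear independent component analysis: sample complexity and identifiability bounds, arXiv:2604.08850, 2026.

[11] S. Buchholz, B. Schölkopf, Robustness of nonlinear representation learning, arXiv:2503.15355.

[12] J. Chen, Optimal rate of convergence for finite mixture models, Ann. Statist. 23 (1995) 221–233.

[13] A. Rotnitzky, D.R. Cox, M. Bottai, J. Robins, Likelihood-based inference with singular information matrix, Bernoulli 6 (2000) 243–284.

[14] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009, Chapter 2.

[15] A. Odesskii, V. Sokolov, Algebraic structures connected with pairs of compatible associative algebras, Int. Math. Res. Not. (2006).

[16] P. Dreesen, M. Ishteva, J. Schoukens, Decoupling multivariate polynomials using first-order information and tensor decompositions, SIAM J. Matrix Anal. Appl. 36 (2015) 864–879.
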